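# On the universality and optimal depth of $S_n$-equivariant $k$-body gates in every local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learning model for a task with permutation symmetry is naturally built from $S_n$-equivariant few-body gates. Kazi, Larocca and Cerezo showed that on qubits, one- and two-body gates of this kind are semi-universal: they generate independent special unitaries on all inequivalent invariant subspaces. Their theorem is specific to qubits and does not bound the circuit depth. Here we remove both limitations. For $n$ qudits of any dimension $d$, collective rotations and one Ising interaction are semi-universal, and we determine the dynamical Lie algebra for every bodyness $k\ge2$. We then prove that, for fixed $d$, every reachable unitary is an exact product of $O(n^{d^2-1})$ gates, without ancillas. This matches the parameter-counting bound up to a constant factor. For qubits the optimal depth is thus $\Theta(n^3)$, and every symmetric state can be prepared exactly with $O(n)$ gates.

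## I. Introduction

Geometric quantum machine learning builds the symmetry of a task into a Quantum Neural Network (QNN) by requiring its gates to commute with that symmetry [1]. Hardware adds a second requirement, that interactions involve few particles. Marvian showed that the two requirements together can rule out universality [2]. One therefore wants to know which symmetric unitaries a QNN can express, and how deep it must be to express them.

For the symmetric group $S_n$ acting on qubits, the first question was answered by Kazi, Larocca and Cerezo [3], who built on and corrected Ref. [4]. Two-body generators are semi-universal, and $k$-body generators control $\lfloor k/2\rfloor$ relative phases. D'Alessandro [5] set up the problem for qudits, proved subspace controllability for three qutrits, and left the general case open. The qubit answer need not carry over. In the dual setting of $SU(d)$-invariant circuits, two-body gates cease to be semi-universal for $d\ge3$ [6], and three-body gates are needed [7].

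Work on the second question has concentrated on one invariant subspace, the fully symmetric one. There, Ref. [8] studies state preparation with polynomially many rotations and squeezing pulses, and Ref. [9] combines parameter counting with variational numerics. Ref. [10] compiles circuits encoded in this subspace approximately and in polynomial time. All permutation-invariant qubit unitaries can be realized with the help of a bosonic mode [11]. We know of no earlier bound of optimal order for equivariant few-body gates acting on all invariant subspaces at once, even for qubits.

In this work we answer both questions in every local dimension. We first determine the dynamical Lie algebra for all $n$, $d$ and $k\ge 2$. We then show that a number of gates proportional to its dimension reaches every element of the dynamical Lie group exactly.

## II. Results

### A. Background: dynamical Lie algebra and depth of equivariant QNNs

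Let $\mathcal H=(\mathbb C^d)^{\otimes n}$ with $n,d\ge2$. Unlike in Ref. [3], $d$ is the local dimension. A QNN of depth $M$ is a product

$$U(\boldsymbol\theta)=\prod_{m=1}^M e^{-i\theta_mH_m},$$

where the Hermitian operators $H_m$ come from a finite set $\mathcal G$. The Dynamical Lie Algebra (DLA) is $\mathfrak g=\langle i\mathcal G\rangle_{\rm Lie}$. The dynamical Lie group $\mathbb G$ consists of all such products.

An operator is *equivariant* if it commutes with all permutations of the qudits. It is *$k$-body* if it is a sum of terms that each act on at most $k$ qudits. By Schur–Weyl duality,

$$\mathcal H\cong\bigoplus_\lambda S_\lambda\otimes V_\lambda .$$

Here $\lambda$ runs over the $p_d(n)$ partitions of $n$ into at most $d$ parts, and $S_\lambda$, $V_\lambda$ are irreducible representations of $S_n$ and $U(d)$. The equivariant operators are those of the form $H=\bigoplus_\lambda \mathbb 1\otimes H_\lambda$. They form a space of dimension $\binom{n+d^2-1}{d^2-1}$. The *central projection* $H^{\mathfrak z}$ replaces each $H_\lambda$ by the scalar with the same trace. We write

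$$\mathfrak{su}^{S_n}_{\rm cless}=\bigoplus_\lambda\mathfrak{su}(V_\lambda),\qquad \mathbb G_0=\prod_\lambda SU(V_\lambda).$$

**Definition 1** (see [3]). A set of equivariant generators is *semi-universal* if $\mathfrak g\supseteq\mathfrak{su}^{S_n}_{\rm cless}$. It is *universal* if $\mathfrak g$ contains every traceless anti-Hermitian equivariant operator.

### B. Main results

Let $X^{ab},Y^{ab}$ be the Pauli matrices on levels $a,b$ of a qudit, and let $Z=\mathrm{diag}(1,-1,0,\dots,0)$. Consider

$$\mathcal G_2=\Big\{\sum_jX^{ab}_j,\ \sum_jY^{ab}_j\Big\}_{1\le a<b\le d}\cup\Big\{\sum_{i<j}Z_iZ_j\Big\}.$$

For $d=2$ this is the set studied in Ref. [3].

**Theorem 1.** *For all $n,d\ge2$, every set $\mathcal G\supseteq\mathcal G_2$ of equivariant generators has the DLA*

$$\mathfrak g=\mathfrak{su}^{S_n}_{\rm cless}\oplus\mathrm{span}_{\mathbb R}\{iH^{\mathfrak z}: H\in\mathcal G\}.$$

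*If $\mathcal G$ spans the traceless Hermitian equivariant $k$-body operators, with $2\le k\le n$, then*

$$\dim\mathfrak g=\binom{n+d^2-1}{d^2-1}-p_d(n)+p_d(k)-1 .$$

*The same formula, with $k=2$, holds for $\mathcal G_2$.*

Since $p_2(k)-1=\lfloor k/2\rfloor$, the case $d=2$ recovers the DLAs of Ref. [3]. The new content is semi-universality for all $d$. The restriction on the center is the central projections condition [12], and its dimension agrees with the count of irreducible representations in Ref. [2].

**Corollary 1.** *For $d\ge3$ and $2\le k\le n$, a universal set of equivariant $k$-body generators exists if and only if $k=n$.*

The DLA describes what is reachable at unlimited depth. Our main theorem determines the depth that is needed. Let $M(\mathcal G)$ be the least $M$ such that every element of $\mathbb G$ is a product of at most $M$ gates.

**Theorem 2.** *For each $d\ge2$ there is a constant $c_d$ such that, for all $n\ge2$ and every finite set $\mathcal G\supseteq\mathcal G_2$ of equivariant generators,*

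$$\dim\mathfrak g\ \le\ M(\mathcal G)\ \le\ c_d\,n^{d^2-1}.$$

*Hence $M(\mathcal G)=\Theta(n^{d^2-1})$. In particular, $M(\mathcal G)=\Theta(n^3)$ for each of the $k$-body qubit sets, $k\ge 2$, of Ref. [3].*

The generators in $\mathcal G_2$ have integer spectra, so their angles may be taken in $[0,2\pi)$. Cycling through $\mathcal G_2$ in a fixed order costs only a constant factor. Thus one fixed architecture of optimal order expresses the whole group.

The proofs are in the Supplemental Material, and we describe their main steps here. A *plane gate* is an element of $SU(F)$, for a two-dimensional subspace $F$ of one $V_\lambda$, extended by the identity everywhere else.

**Proposition 1.** *For every fixed $C$, any plane gate in $V_\lambda$ can be approximated on $\mathcal H$ within $n^{-C}$, up to a global phase, by $O(T_\lambda)$ gates from $\mathcal G_2$. Here*

$$T_\lambda=n+\frac{n^{1.1}}{\sqrt{\lambda_1-\lambda_2+1}}\quad(d=2),\qquad T_\lambda=n^{d(d-1)/2}\quad(d\ge3).\tag{1}$$

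We first address a single set of occupation numbers with $n^{o(1)}$ gates. Paying this overhead for every parameter would miss the optimal order. We therefore load parameters in large batches by quantum signal processing, at constant cost each, and pay the overhead once per batch. Qudits are then reduced to qubits along the chain $U(d)\supset\dots\supset U(2)$.

Every element of $\mathbb G_0$ is a product of fewer than $\dim V_\lambda$ plane gates for each $\lambda$, which gives an approximate circuit of the right size. A fixed-point argument removes the remaining error. It also gives the linear scaling suggested by the parameter count of Ref. [9].

**Corollary 2.** *Every symmetric state of $n$ qubits can be prepared exactly, up to a phase, from $|1\rangle^{\otimes n}$ with $O(n)$ gates from $\mathcal G_2$. Almost all such states need at least $2n$ gates.*

## III. Discussion

For permutation symmetry, few-bodyness restricts only the relative phases between invariant subspaces, whatever the local dimension. For fixed $d$ it also costs no more than a constant factor in worst-case depth, since no finite set of generators of any bodyness can cover $\mathbb G_0$ with fewer than $\dim\mathbb G_0$ gates.

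The result is asymptotic. Our constants $c_d$ are large, and we have not tracked their dependence on $d$. The last step of the proof uses Brouwer's theorem, so it gives no efficient algorithm for the exact angles. Finding such an algorithm, and deciding whether $(1+o(1))\dim\mathfrak g$ gates suffice, remain open.

---

# Supplemental Material

Supplementary Note A fixes notation. Note B proves Theorem 1 and Corollary 1. Note C proves Proposition 1, and Note D proves Theorem 2 and Corollary 2.

## Supplementary Note A: Review of notation

We use the following standard consequence of the Lie rank condition [13].

**Fact.** If $X_1,\dots,X_p$ generate the Lie algebra of a connected Lie group, then the elements of any compact subset are products of boundedly many factors $e^{tX_i}$ with bounded $t$.

The depth bound is proved by induction on the number of levels. For $2\le r\le d$, let $\mathcal K_r$ be the direct sum of the $U(r)$-representations $V_\lambda$, one for each partition with at most $r$ parts and size **at most** $n$. We write $\pi$ for the action of $U(r)$, $E_{ab}$ for the action of the matrix units, and $N_a=E_{aa}$. In operator norm, $\|E_{ab}\|\le n$. A weight $\mu$ is a joint eigenvalue of $(N_1,\dots,N_r)$, and $P_\mu$ is its projector.

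An *elementary gate* of rank $r$ is either $\pi(u)$ with $u\in U(r)$, or $e^{iq(N_1,\dots,N_r)}$ with $q$ a real polynomial of degree at most two. A *circuit* is a product of elementary gates. Circuits preserve each $V_\lambda$. A circuit of rank $r-1$ is also one of rank $r$, and it acts on $\mathcal K_r$ through copies of the summands of $\mathcal K_{r-1}$.

On $\mathcal H$, each elementary gate of rank $d$ is, up to a global phase, a product of $O(1)$ gates from $\mathcal G_2$. For $\pi(u)$ this is the Fact. Next, $(N_1-N_2)^2=2\sum_{i<j}Z_iZ_j+N_1+N_2$, and permuting levels gives every $(N_a-N_b)^2$. On the hyperplane $\sum_aN_a=n$, these squares span the quadratic polynomials modulo affine ones.

In Notes C and D, $n$ is large. We write $\tilde O(T)$ for a bound that is $O(Tn^\delta)$ for every $\delta>0$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. Implied constants depend only on $d$, $C$ and $\delta$.

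**Definition 2.** Let $\mathcal W$ be $\mathcal K_r$ or a single $V_\lambda$. A family of unitaries has *cost* $O(T)$ *on* $\mathcal W$ if, for every $C$, each member is within $n^{-C}$ on $\mathcal W$ of a circuit of $O(T)$ elementary gates. An operator $B$ is *$T$-simulable* on $\mathcal W$ if $\|B\|=\tilde O(1)$ there and the unitaries $\exp(zB-\bar zB^\dagger)$, $|z|\le1$, have cost $\tilde O(T)$.

All products below have polynomially many factors. Since $C$ is arbitrary, costs add. A cost on $V_\lambda$ places no condition on the other summands.

## Supplementary Note B: Proof of Theorem 1 and Corollary 1

For a $d\times d$ matrix $x$, put $\hat x=\sum_jx_j$. Let $\mathcal F_k$ be the complex space of equivariant $k$-body operators. A product of $k$ operators $\hat x$ equals the corresponding sum over distinct sites modulo $\mathcal F_{k-1}$. Hence its factors commute modulo $\mathcal F_{k-1}$, and by polarization $\mathcal F_k$ is spanned by $\mathcal F_{k-1}$ and the powers $\hat y^k$.

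By Schur's lemma, $H^{\mathfrak z}$ is the average of $H$ under conjugation by $u^{\otimes n}$. Therefore $\mathcal F_k=\mathcal F_k'\oplus\mathcal F_k^{\mathfrak z}$, where $\mathcal F_k^{\mathfrak z}$ is central and

$$\mathcal F_k'=\{H\in\mathcal F_k:H^{\mathfrak z}=0\}=\mathrm{span}\{[\hat x,H]:H\in\mathcal F_k\}.$$

Let $\mathcal L$ be the complexified DLA of $\mathcal G_2$. We show by induction that $\mathcal F_k'\subseteq\mathcal L$.

*Base case.* The one-body generators give $\hat x\in\mathcal L$ for all traceless $x$. So $\mathcal L$ is stable under conjugation by $g^{\otimes n}$ for $g\in SL(d,\mathbb C)$. Put $Q(h)=\sum_{i<j}h_ih_j$, and let $x,y$ be nilpotent of rank one with $\mathrm{Tr}\,xy\ne0$. Then $x\pm y$ has rank at most two, zero trace, and a square with nonzero trace. It is thus conjugate to a multiple of $Z$, and

$$Q(x+y)-Q(x-y)=2\sum_{i\ne j}x_iy_j\in\mathcal L .$$

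Such pairs are dense among all pairs of rank-one nilpotents, and rank-one nilpotents span $\mathfrak{sl}_d$. So $\mathcal L$ contains every traceless element of $\mathcal F_2$.

*Inductive step.* Let $\mathcal F_k'\subseteq\mathcal L$ with $k\ge2$. Central terms drop out of commutators, so $[\mathcal F_2,\mathcal F_k]\subseteq\mathcal L$. Modulo $\mathcal F_k$,

$$[\hat x\hat y,\hat y^k]\equiv k[\hat x,\hat y]\hat y^k,\qquad[\hat x,\hat y^{k+1}]\equiv(k+1)[\hat x,\hat y]\hat y^k .$$

Thus $[\hat x,\hat y^{k+1}]-\frac{k+1}{k}[\hat x\hat y,\hat y^k]$ lies in $\mathcal F_k$. It is traceless on each $V_\lambda$, so it lies in $\mathcal F_k'$. It follows that $[\hat x,\hat y^{k+1}]\in\mathcal L$. These elements and $\mathcal F_k'$ span $\mathcal F_{k+1}'$.

Taking $k=n$ gives semi-universality. Then $\mathfrak g$ contains $iH^{\mathfrak z}$ for every generator $H$. The sum in Theorem 1 is a Lie algebra containing the generators, so it equals $\mathfrak g$.

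As a $U(d)$-module, $\mathcal F_k\cong\bigoplus_{j\le k}\mathrm{Sym}^j(\mathfrak{sl}_d)$ for every $n\ge k$. So $\dim\mathcal F_k^{\mathfrak z}$ does not depend on $n$, and at $n=k$ it equals $p_d(k)$. Removing the identity gives the dimension formula.

Universality with $k$-body generators is therefore possible exactly when $p_d(k)=p_d(n)$. Adding a box to the first row is injective on partitions and misses those with $\lambda_1=\lambda_2$. For $d\ge3$ there is such a partition of every size at least two, namely $(m,m)$ or $(m,m,1)$. Hence $p_d(k)<p_d(n)$ for $2\le k<n$. ∎

## Supplementary Note C: Proof of Proposition 1

We prove the following stronger statement by induction on $r$. Here $T_\lambda$ is given by Eq. (1) with $r$ in place of $d$.

**Proposition 2.** *For $2\le r\le d$, every plane gate in a summand $V_\lambda$ has cost $O(T_\lambda)$ on $\mathcal K_r$.*

The proof has four parts.

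- First, we construct inexpensive gates that select weights and highest vectors.
- Second, we obtain all plane gates on a single $V_\lambda$ for $r=2$.
- Third, we do the same for $r\ge3$, using the proposition for $r-1$.
- Fourth, we make these gates act trivially on the other summands.

The plan of conjugating one simple gate by state preparations follows Ref. [14].

### 1. Selecting weights and highest vectors

**Lemma 1.** *Let $B,B'$ be $T$-simulable.*

*(a) Let $U_1,\dots,U_J$ each have cost $\tilde O(1)$, or let them be powers, with exponents $O(J)$, of one such unitary. If $\sum_j|a_j|=\tilde O(1)$, then $\sum_ja_jU_j^\dagger BU_j$ is $JT$-simulable.*

*(b) The operators $B^\dagger$, $B+B'$, $[B,B']$ and all negligible perturbations of $B$ are $T$-simulable.*

*(c) If $B=\beta|y\rangle\langle x|$ with $x,y$ orthonormal and $|\beta|\ge n^{-O(1)}$, then the plane gates on $\mathrm{span}(x,y)$ have cost $\tilde O(T/|\beta|)$.*

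*Proof.* Let $X_j$ be anti-Hermitian, $\Lambda=\sum_j\|X_j\|$ and $m\ge\Lambda$. The Suzuki formula of even order $p$ approximates $\exp\sum_jX_j$ with error $O_p(\Lambda^{p+1}/m^p)$ [15]. It uses $O_p(m)$ forward or backward sweeps of factors $e^{tX_j}$ with $|t|\le1/m$. Taking $m\approx n^\delta$ and $p$ large handles sums and proves (a). For powers of one unitary, list them in order. Neighboring conjugations then cancel, leaving $O(J)$ uses of that unitary or its inverse per sweep.

The operator $z[B,B']-\text{h.c.}$ is a real combination of four commutators $[X,Y]$, with $X\in\{B-B^\dagger,\,iB+iB^\dagger\}$ and $Y$ defined likewise from $B'$. A finite-difference formula with constant coefficients $b_j$ gives

$$[X,Y]=\tau^{-1}\sum_{j=0}^pb_je^{j\tau X}Ye^{-j\tau X}+\tilde O(\tau^p).$$

Take $\tau=n^{-\delta}$ and apply the Suzuki formula with $m\approx n^{2\delta}$. The rest of (b) is immediate, and (c) follows from Euler angles. ∎

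Fix levels $a\ne b$. Put $E=E_{ab}$ and $w=N_a-N_b$, and let $s$ be the action of the transposition of these levels. If $\kappa\ge\|E\|$ on $\mathcal W$, then $E/\kappa$ is $1$-simulable. Moreover,

$$e^{i\theta w^2/4}Ee^{-i\theta w^2/4}=Ee^{i\theta(w+1)}.\tag{2}$$

Suppose $Ef/\kappa$ is $T$-simulable, where $f$ is a function of the weight. Let $g=\sum_{j=1}^Ja_je^{i\theta_jw}$ with $\sum_j|a_j|=\tilde O(1)$. By Eq. (2) and Lemma 1(a), $Efg/\kappa$ is $JT$-simulable. We call this *filtering* by $g$.

**Lemma 2.** *Let $L=3\cdot2^e=O(n)$ with $e\ge1$, and let $Q_c$ project onto $w\equiv c\pmod L$. The following operators are $1$-simulable:*

*(a) $sP_\mu$ and $P_\mu-P_{s\mu}$, provided $3\nmid w(\mu)$;*

*(b) $EP_\mu/\kappa$ and $EQ_c/\kappa$, for all $\mu$ and $c$.*

*Proof.* The cat-state gate [16]

$$\mathsf C=\tfrac{1+i}2+\tfrac{1-i}2s$$

is the conjugate of $e^{i\pi N_b^2/2}$ by a Hadamard rotation of the two levels. Let $\Pi$ project onto $w\equiv1\pmod3$. Pairing $x$ with $sx$ identifies the subspace $3\nmid w$ with $\mathbb C^2\otimes\mathrm{ran}\,\Pi$. On it, $R=e^{2\pi iw/3}$ and $R'=\mathsf CR\mathsf C^\dagger$ act as $e^{2\pi i\sigma_z/3}$ and $e^{-2\pi i\sigma_y/3}$. Both are the identity where $3\mid w$.

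These two matrices generate a dense subgroup of $SU(2)$. Indeed, their product has trace $1/2$, which is not an algebraic integer, so it has infinite order. The closure thus has a nonzero Lie algebra, and no line or plane is invariant under both rotations. By the Solovay–Kitaev theorem [17], words of length $\mathrm{polylog}(n)$ approximate every element of $SU(2)$ within $n^{-C}$. Hence $S=s\Pi$ is $1$-simulable.

For functions $f,g$ of the weight,

$$[S^\dagger,Sg]=\Pi g-s\Pi gs,\qquad[Sf,[S^\dagger,Sg]]=2Sfg.\tag{3}$$

So the bounded functions $f$ for which $Sf$ is $T$-simulable are closed under products of boundedly many factors. If $h$ is a real affine function of the weight that is symmetric in $a,b$, then $e^{-iwh/2}Se^{iwh/2}=Se^{iwh}$ is $1$-simulable.

Write $L=L_1\cdots L_p$ with $L_i\le n^\delta$ and $p=O(1/\delta)$. For integers $x$,

$$\mathbf 1[L\mid x]=\prod_{j=1}^p\frac1{L_j}\sum_{t=0}^{L_j-1}\exp\frac{2\pi i\,tx}{L_1\cdots L_j}.\tag{4}$$

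Put $x=w-c$. By Lemma 1 and Eq. (3), $SQ_c$ is $n^\delta$-simulable for every $\delta$, and hence $1$-simulable.

Suppose $w_0=w(\mu)\equiv1\pmod 3$. Taking $L>2n$ selects $w=w_0$. To fix the rest of the weight, let $h$ be $N_a+N_b$ or any of the remaining occupation numbers. Multiply by the right side of Eq. (4) with $x=(w/w_0)(h-h(\mu))$, which equals $h-h(\mu)$ where $w=w_0$. This gives $sP_\mu$, and Eq. (3) gives $P_\mu-P_{s\mu}$. Adjoints cover $w_0\equiv-1$. This proves (a). Likewise, $Q_c-Q_{-c}$ is $1$-simulable when $3\nmid c$.

For (b), let $\alpha=e_a-e_b$. One of $\mu$ and $\mu+\alpha$, call it $\eta$, has $3\nmid w(\eta)$. Then

$$[E,P_\eta-P_{s\eta}]=E\,(P_\eta-P_{\eta-\alpha}-P_{s\eta}+P_{s\eta-\alpha}).$$

Terms of opposite sign are distinct, so $EP_\mu$ has coefficient $\pm1$ or $\pm2$. Each unwanted term has a value $w_1\ne w_0=w(\mu)$. Remove it by filtering with

$$\frac{e^{i\theta(w-w_1)}-1}{e^{i\theta(w_0-w_1)}-1},$$

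choosing $\theta$ so that the denominator has modulus at least one. The same argument with residues modulo $L$, and $\theta\in(2\pi/L)\mathbb Z$, gives $EQ_c/\kappa$. ∎

For $2\le t\le r$ and a weight $\mu$, define

$$A=\sum_{a<b\le t}E_{ba}E_{ab}\Big|_{\mathrm{ran}P_\mu},\qquad H=\frac1{rn}\sum_{a<b\le t}(E_{ab}P_\mu+\text{h.c.}).$$

**Lemma 3.** *Let $\sigma$ be an eigenvalue of $\sqrt A$ at distance at least $\gamma\in[1/2,n]$ from the others, with projector $\Pi_\sigma$. If $B=BP_\mu$ is $1$-simulable and $HB=0$, then $B\Pi_\sigma$ is $(n/\gamma)$-simulable.*

*Proof.* We have $\|H\|\le1$ and $H^2P_\mu=AP_\mu/(rn)^2$. By Lemma 2, $e^{iH}$ has cost $\tilde O(1)$. Put $x_0=\sigma/(rn)$, $m=\lceil(n\log n/\gamma)^2\rceil$, and

$$f(x)=\cos^{2m}\frac{x-x_0}2+\cos^{2m}\frac{x+x_0}2 .$$

This function is even and has $f(x_0)\in[1,2]$. It is negligible at the other eigenvalues of $\sqrt A/(rn)$. So $Bf(H)$ equals $f(x_0)B\Pi_\sigma$ up to a negligible error.

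The Fourier coefficients of $f$ have absolute sum at most two. By the binomial tail bound, those with $|j|>\sqrt m\log n$ contribute negligibly. Since $e^{-ijH}Be^{ijH}=Be^{ijH}$, Lemma 1(a) applies. ∎

The kernel of $A$ consists of the $U(t)$-highest vectors of weight $\mu$. The quadratic Casimir of $U(t)$ equals $\sum_{a\le t}N_a^2+\sum_{a<b\le t}(N_a-N_b)+2A$ and has integer spectrum. So for $\sigma=0$ we can always take $\gamma=1/2$.

For $t=2$ and $w=\mu_1-\mu_2\ge0$, the operator $A$ equals $j(w+j+1)$ on spin $w/2+j$. We can therefore take

$$\gamma=0.4\sqrt{w+2}\qquad\text{for }j=0,1.\tag{5}$$

### 2. Plane gates on one summand, $r=2$

Here all costs are on $V_\lambda$. Let $\ell=\lambda_1-\lambda_2\ge1$ and $E=E_{12}$. Use the basis of *sites* $|0\rangle,\dots,|\ell\rangle$, in which

$$w|j\rangle=w_j|j\rangle,\quad w_j=2j-\ell,\qquad E|j\rangle=c_j|j+1\rangle,\quad c_j=\sqrt{(j+1)(\ell-j)} .$$

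By Lemma 2(b) with $\kappa=\ell$, plane gates on the *edge* $(j,j+1)$ have cost $\tilde O(\ell/c_j)$. The next lemma loads parameters at constant cost each.

**Lemma 4.** *Let $I$ be a set of sites that are distinct modulo $M=O(n)$. Suppose $w_j/w_*=1+O(n^{-0.01})$ on $I$ for some $w_*\ne0$. For any phases $\phi_j$ and any $C$, there is a circuit $D$ of $O(M)$ gates with $\|D|j\rangle-e^{i\phi_j}|j\rangle\|\le n^{-C}$ for all $j\in I$.*

*Proof.* Put $x=w_j/w_*$. On the plane with basis $|j\rangle,s|j\rangle$, the gate $e^{itw/w_*}$ and its conjugate by $\mathsf C$ act as $e^{itx\sigma_z}$ and $e^{-itx\sigma_y}$. We first remove the dependence on $x$, as in composite pulses and ensemble control [18].

The $p$-jets at $x=1$ of maps into $SU(2)$ form a connected Lie group, with Lie algebra $\mathfrak{su}(2)\otimes\mathbb R[x]/((x-1)^{p+1})$. Brackets of $ix\sigma_y$ and $ix\sigma_z$ give $ix^{2m+1}\sigma_y$, $ix^{2m+1}\sigma_z$ and $ix^{2m+2}\sigma_x$ for all $m\ge0$. These span the algebra, because $x$ is invertible and $x^2-1$ is a local coordinate. Apply the Fact to the compact set of constant jets. Every $g\in SU(2)$ is then realized on all our planes at once by $O_p(1)$ gates, with error $O_p(n^{-0.01p})$.

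Next, $e^{i\pi w/(2M)}$ acts on the $j$-th plane as a known phase times $\mathrm{diag}(z_j,1)$, where $z_j=e^{i\pi w_j/M}$. The $z_j$ are distinct vertices of a regular $M$-gon. Given unimodular numbers $\beta_j$, put

$$P(z)=\sum_{j\in I}\beta_j\Big(\frac1M\sum_{t=0}^{M-1}(z/z_j)^t\Big)^2 .$$

Then $P(z_j)=\beta_j$, and $|P|\le1$ on the unit circle by Parseval's identity.

Generalized quantum signal processing [19] states that a polynomial of degree at most $m$, bounded by one on the circle, is the upper-left entry of

$$g_0\,\mathrm{diag}(z,1)\,g_1\cdots\mathrm{diag}(z,1)\,g_m$$

for some $g_i\in SU(2)$, up to a constant phase. Here $m=2M-2$. At $z_j$ this entry has modulus one, so $|j\rangle$ is an eigenvector. Choose the $\beta_j$ to give the required eigenvalues, and take $p$ large. ∎

For $\ell\ge\sqrt n$, choose $L=3\cdot2^e=\Theta(\ell^{0.9})$, $K=\lfloor\ell^{0.06}\rfloor$ and $\Delta=KL$. A *window* is an interval of $\Delta$ sites at distance at least $\ell^{0.98}$ from $0$, $\ell/2$ and $\ell$.

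**Lemma 5.** *Let $\ell\ge\sqrt n$, and fix a window and a residue $t$. Any product of plane gates on the $K$ edges $(j,j+1)$, with $j$ in the window and $j\equiv t\pmod L$, has cost $O(K)$.*

*Proof.* Call the sites within distance $\Delta$ of the window the *enlarged window*. On it, $w_j$ and $c_j$ vary by factors $1+O(\ell^{-0.02})$, and $c_j=\Omega(\ell^{0.99})$.

On a circle of length $4\ell$, convolve the indicator of the window, widened by $\Delta/2$ on each side, with a Gaussian of width $\Delta/\log n$. Truncate the Fourier series at order $(\ell/\Delta)\log^2n$. This gives a real trigonometric polynomial $g$ with $\tilde O(\ell^{0.04})$ terms and absolute coefficient sum $\tilde O(1)$. Up to negligible errors, $g$ is one on the window and zero outside the enlarged window.

By Lemma 2(b) with modulus $2L$, and by filtering, $B=E\,\mathbf 1[j\equiv t \bmod L]\,g/\ell$ is $\ell^{0.04}$-simulable. Pick $j_0$ in the window and put $\tau=\pi\ell/(4c_{j_0})=O(\ell^{0.01})$. Then $W=e^{\tau(B-B^\dagger)}$ has cost $\tilde O(\ell^{0.05})=O(K)$. Up to a negligible error, $W$ is supported on disjoint edges starting in the enlarged window. On them it acts as $R_{\alpha_j}(0)$, where

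$$R_\alpha(\phi)=\exp\big(\alpha(e^{i\phi}|1\rangle\langle0|-\text{h.c.})\big).$$

On the target edges, $\alpha_j=\pi/4+o(1)$.

Choose $K'=O(K)$ coprime to $6$ with $K'\ge3K+2$. The endpoints of all these edges are distinct modulo $2K'$. Conjugating $W$ by the circuit of Lemma 4 therefore gives $R_{\alpha_j}(\phi_j)$, with independently chosen $\phi_j$, at cost $O(K)$.

For $\alpha=\pi/4$, four factors $R_\alpha(\phi)$ give any diagonal element of $SU(2)$. By Euler angles, fourteen factors give any element. By Sard's theorem, the fourteen-fold product map has a regular point. Its image thus contains a fixed nonempty open set for all $\alpha$ near $\pi/4$, and a fixed power of that set is $SU(2)$.

So a bounded even number of conjugates of $W$ realizes all the target gates at once. On the other edges, alternate $\phi=0$ and $\phi=\pi$ to obtain the identity. ∎

**Lemma 6.** *Let $j\ne j'$ and $j+j'\ne\ell$, with $3\nmid w_jw_{j'}$. Plane gates on $\mathrm{span}(|j\rangle,|j'\rangle)$ have cost $\tilde O(\ell^{3/2}/|j-j'|)$.*

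*Proof.* By Schur orthogonality, some $h\in SU(2)$ has $|\langle j|\pi(h)|j'\rangle|\ge(\ell+1)^{-1/2}$. Write $\pi(h)=\pi(g)e^{i\theta w}\pi(g)^\dagger$. The operator $\pi(g)^\dagger w\pi(g)$ is a bounded combination of $w$, $E$ and $E^\dagger$. Its commutator with $e^{i\theta w}$ is thus a bounded combination of $Ee^{i\theta w}$ and $E^\dagger e^{i\theta w}$. By Eq. (2), $B=[w,\pi(h)]/\ell$ is $1$-simulable. Its $(j,j')$ entry has modulus $\Omega(|j-j'|\ell^{-3/2})$.

We now isolate this entry. Write $P_j=|j\rangle\langle j|$. By Lemma 2(a), the unitaries

$$\exp\big(i\phi(P_j-P_{\ell-j})+i\phi'(P_{j'}-P_{\ell-j'})\big)$$

have cost $\tilde O(1)$. A Fourier sum of the conjugates of $B$ over $5\times5$ values of $(\phi,\phi')$ retains only the entries $(j,j')$ and $(\ell-j',\ell-j)$. Conjugation by $e^{i\vartheta w^2}$ multiplies these by $e^{\pm i\vartheta(w_j^2-w_{j'}^2)}$. Since $w_j^2\ne w_{j'}^2$, a two-term combination retains only the first. Apply Lemma 1(c). ∎

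**Lemma 7.** *For $r=2$, every plane gate has cost $O(n)$ on $V_\lambda$.*

*Proof.* We claim that for any vector there is a unitary of cost $O(n)$ that fixes $|0\rangle$ and collects all the vector's amplitude at sites $j\ge1$ onto $|1\rangle$. If $\ell<\sqrt n$, use the edges one at a time, at total cost $\sum_j\tilde O(\ell/c_j)=\tilde O(\ell)=O(n)$.

Otherwise, choose $t_0\in\{1,2\}$ with $3\nmid w_{t_0}$. Call the sites $t_0+mL$ *anchors*. None of them has $w$ divisible by three. Each anchor starts a segment of $L$ sites, the last possibly shorter. Group the segments into windows, leaving $O(\ell^{0.98})$ sites over. Then proceed as follows.

1. In each window, $L-1$ applications of Lemma 5 push the amplitude of every segment onto its anchor. This costs $O(KL)$ per window and $O(\ell)$ in total.
2. Treat the leftover segments edge by edge. Since $\ell/c_j=O\big(\sqrt{\ell/\min(j+1,\ell-j)}\big)$, this costs $\tilde O(\ell^{0.99})$.
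3. Collect the $O(\ell^{0.1})$ anchors onto $t_0$ by Lemma 6, at cost $\tilde O(\ell^{0.6})$ each. If $\ell-t_0$ is an anchor, first move its amplitude to a third anchor.
4. If $t_0=2$, use one more edge gate.

This proves the claim. Given an orthonormal pair, use the claim and the edge $(0,1)$ to move the first vector to $|0\rangle$. Use the claim again to move the second to $|1\rangle$, up to a phase. Conjugating the gates on the edge $(0,1)$ finishes the proof. ∎

### 3. Plane gates on one summand, $r\ge3$

Assume Proposition 2 for $r-1$, and let $\dim V_\lambda\ge2$. Under $U(r-1)$ we have $V_\lambda=\bigoplus_\nu V_\nu$, with one summand for each $\nu$ satisfying $\lambda_a\ge\nu_a\ge\lambda_{a+1}$ [20, Theorem 2.1]. Let $u_\nu$ be a unit highest vector of $V_\nu$.

For $\nu\ne(\lambda_1,\dots,\lambda_{r-1})$, let $i$ be the least index with $\nu_i<\lambda_i$, and put $\nu'=\nu+e_i$. The edges $\{\nu,\nu'\}$ form a tree. By induction on $a\le i$, the vector $E_{ar}u_\nu$ is annihilated by the raising operators of $U(r-1)$ and has weight $\nu+e_a$. For $a<i$ this weight is not allowed, so the vector vanishes. Thus $E_{ir}u_\nu=\beta_\nu u_{\nu'}$ for a scalar $\beta_\nu$.

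We compute $|\beta_\nu|$ from the Gelfand–Tsetlin formulas [20, Proposition 2.4, Eq. (2.10) and Lemma 2.6]. Put $x_a=\lambda_a-a$ and $y_a=\nu_a-a$. These formulas provide multiples $\xi_\nu$ of $u_\nu$ with

$$\|\xi_\nu\|^2=\prod_{a\le b<r}\frac{(x_a-y_b)!}{(y_a-y_b)!}\prod_{a<b\le r}\frac{(x_a-x_b-1)!}{(y_a-x_b-1)!},$$

such that $\xi_\nu-\prod_{i<b<r}(y_i-y_b+1)\,E_{ri}\xi_{\nu'}$ is orthogonal to $u_\nu$. Taking the ratio of the norms gives

$$|\beta_\nu|^2=(\lambda_i-\nu_i)(\nu_i-\lambda_{i+1}+1)\prod_{i<b<r}\frac{y_i-x_{b+1}}{y_i-y_b+1}\ \ge\ (\lambda_i-\nu_i)(\nu_i-\lambda_{i+1}+1).\tag{6}$$

The inequality holds because $\nu_b\ge\lambda_{b+1}$.

Let $\mu$ be the weight of $u_\nu$. Apply Lemma 3 on $V_\lambda$ with $t=r-1$, $\sigma=0$ and $B=E_{ir}P_\mu/n$. Here $HB=0$ because $B$ changes $N_r$, and $B\Pi_0=(\beta_\nu/n)|u_{\nu'}\rangle\langle u_\nu|$. So plane gates on the tree edge $\mathrm{span}(u_\nu,u_{\nu'})$ have cost $\tilde O(e_\nu)$ on $V_\lambda$, where $e_\nu=n^2/(\gamma_\nu|\beta_\nu|)$ and $\gamma_\nu$ is the gap in Lemma 3. We claim that

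$$\sum_\nu T_\nu+\sum_\nu\tilde O(e_\nu)=O(n^{r(r-1)/2}).\tag{7}$$

For $r\ge4$ there are $O(n^{r-1})$ terms, with $T_\nu=n^{(r-1)(r-2)/2}\ge n^3$ and $e_\nu=O(n^2)$. This gives Eq. (7).

For $r=3$ we have $\sum_\nu T_\nu=O(n^3+n^{2.6})$. By Eq. (6), the sum of $1/|\beta_\nu|$ over $\nu_i$, with $i$ and the other coordinate fixed, is $O(1)$. By Eq. (5), $\gamma_\nu\ge0.4\sqrt{\lambda_2-\nu_2+1}$. So the edges with $i=1$ have $\sum e_\nu=O(n^{2.5})$. Those with $i=2$ have $\nu_1=\lambda_1$ and $\sum e_\nu=O(n^2)$. Again Eq. (7) follows.

Now take an orthonormal pair in $V_\lambda$. One plane gate in each $V_\nu$ moves the corresponding component of the first vector onto $u_\nu$. One gate per tree edge then collects this vector at a leaf $u_{\nu_0}$. In the same way, collect the part of the second vector outside $V_{\nu_0}$ at the neighbor $u_{\nu_1}$ of that leaf, without touching $V_{\nu_0}$.

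The pair now lies in $\mathrm{span}(u_{\nu_1},u_{\nu_0},z)$ for some $z\in V_{\nu_0}$. Every special unitary on this space is a product of at most three available plane gates. By conjugation and Eq. (7), every plane gate has cost $O(T_\lambda)$ on $V_\lambda$.

### 4. Acting trivially on the other summands

It suffices to find *one* plane in $V_\lambda$ whose gates have cost $O(T_\lambda)$ on $\mathcal K_r$. Two plane gates move it to any other plane. When we conjugate by their circuits, the uncontrolled action on the other summands cancels.

For $r\ge3$, apply Lemma 3 on $\mathcal K_r$ with $t=r$, $\mu=\lambda$, $\sigma=0$ and $B=E_{r1}P_\lambda/n$. The range of $B$ has weight lower than $\lambda$, so $HB=0$. The kernel of $A$ is spanned by the unit highest vector $v_\lambda$ of $V_\lambda$, and $\|E_{r1}v_\lambda\|^2=\lambda_1-\lambda_r\ge1$. We obtain a plane of cost $\tilde O(n^2)=O(T_\lambda)$.

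For $r=2$, let $\mu$ be the weight of $V_\lambda$ with $w=\ell$ if $3\nmid\ell$, and with $w=\ell-2$ otherwise. Then $w\ge1$ and $3\nmid w$. So $B=sP_\mu$ is $1$-simulable and $HB=0$. One of the two eigenvalues in Eq. (5) singles out $V_\lambda$. Lemma 3 gives a plane of cost $\tilde O(n/\sqrt\ell)=O(T_\lambda)$.

This proves Proposition 2. The case $r=d$ gives Proposition 1. ∎

## Supplementary Note D: Proof of Theorem 2 and Corollary 2

To remove the error, we need short circuits that cover a ball of inverse-polynomial radius.

**Definition 3.** A real space $\mathfrak e$ of anti-Hermitian operators on $\mathcal W$ has *tangent cost* $O(T)$ if there is a constant $C_0$ with the following property. For every $C$ there are circuits $\Gamma(X)$, $X\in\mathfrak e$, of $O(T)$ gates, whose action on $\mathcal K_r$ is continuous in $X$, such that

$$\|\Gamma(X)-e^X\|\le n^{C_0}\|X\|^2+n^{-C}\quad\text{on }\mathcal W .$$

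Note that $C_0$ does not depend on $C$. Conjugation by a unitary of cost $O(T)$ preserves tangent cost $O(T)$. Tangent costs add whenever $X=\sum_jX_j$ has polynomially many terms, each linear in $X$ with $\|X_j\|\le n^{O(1)}\|X\|$. This follows from $\|\prod_je^{X_j}-e^X\|\le(\sum_j\|X_j\|)^2$.

For a unit vector $v\in V_\lambda$, the *star* at $v$ is $\{|x\rangle\langle v|-|v\rangle\langle x|:x\in V_\lambda,\ x\perp v\}$.

**Lemma 8.** *Every star in $V_\lambda$ has tangent cost $O(T_\lambda)$ on $\mathcal K_r$. The circuits can be taken to be products of group commutators of circuits and of conjugates of gates $\pi(u)$ with $u\in SU(r)$.*

*Proof.* We use induction on $r$. By Proposition 2, it suffices to treat one $v$.

*Step 1: single planes.* Let $x,y$ be unit weight vectors with $E_{ab}x=\beta y$, where $a\ne b$ and $|\beta|\ge1$. Suppose the plane gates on their span have cost $O(T)$ on $\mathcal W$. The line through $E_{ab}-E_{ba}$ has tangent cost $O(1)$. Under conjugation by $e^{i\phi(|x\rangle\langle x|-|y\rangle\langle y|)}$, the part of $E_{ab}-E_{ba}$ with frequency $\pm2$ is $\beta|y\rangle\langle x|-\text{h.c.}$ This part is a real combination of five conjugates. Further conjugation shows that $\mathfrak{su}(\mathrm{span}(x,y))$ has tangent cost $O(T)$ on $\mathcal W$.

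Apply this to $v_\lambda$ and $E_{r1}$, and use Proposition 2. It follows that $\mathfrak{su}(F)$ has tangent cost $O(T_\lambda)$ on $\mathcal K_r$ for every $F\subseteq V_\lambda$ with $\dim F\le4$. These circuits are products of conjugates of $SU(r)$ gates. We may now assume $\dim V_\lambda>4$.

*Step 2: moving one vector.* We define a space $\mathfrak e$ of tangent cost $O(T_\lambda)$ on $V_\lambda$.

For $r=2$, take all operators $\sum_ja_j|j+1\rangle\langle j|-\text{h.c.}$ Fourier expansion of $a_j/c_j$ writes each as a sum of $\ell+1$ terms $zEe^{i\theta w}-\text{h.c.}$ By Eq. (2), each term exponentiates exactly with three gates. In this case we regard the path of sites as our tree.

For $r\ge3$, take the sum of the stars at $u_\nu$ in $V_\nu$ and the algebras $\mathfrak{su}(2)$ of the tree edges. The cost bound follows from the induction hypothesis, Step 1 and Eq. (7).

In both cases, let $v$ be the normalized sum of the $m$ vertex vectors, and let $u$ be the root vector. For each $x\in V_\lambda$ there is $X\in\mathfrak e$, real-linear in $x$, with

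$$Xv-x\in\mathbb Cu,\qquad\|X\|\le n^{O(1)}\|x\|.\tag{8}$$

Indeed, the stars supply the components of $x$ orthogonal to the vertex vectors. The edge operator $z|u_\nu\rangle\langle u_{\nu'}|-\text{h.c.}$ sends $v$ to $(zu_\nu-\bar zu_{\nu'})/\sqrt m$. Working from the leaves to the root therefore matches every coordinate except that of $u$, with $|z|\le m\|x\|$.

*Step 3: isolating the star.* Let $x\perp v$, and take $X$ from Eq. (8). Choose orthonormal $g_1,g_2\perp v$ in $V_\lambda$. Let $R_i$ be the plane gate equal to $-1$ on $\mathrm{span}(v,g_i)$. Form the group commutator of $\Gamma(X/4)$ with a circuit for $R_1$, and then the commutator of the result with a circuit for $R_2$.

On the other summands of $\mathcal K_r$ this is within $O(n^{-C})$ of the identity. On $V_\lambda$ it approximates $e^{X'}$ as in Definition 3, where

$$X'=\tfrac14(1-\mathrm{Ad}R_2)(1-\mathrm{Ad}R_1)X .$$

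The operator $X'$ keeps exactly the entries of $X$ between $v$ and $\{v,g_1,g_2\}^\perp$, and those between $g_1$ and $g_2$. By Eq. (8),

$$|x\rangle\langle v|-|v\rangle\langle x|-X'\in\mathfrak{su}(\mathrm{span}(v,g_1,g_2,u)).$$

This remainder is real-linear in $x$, has norm at most $n^{O(1)}\|x\|$, and is supplied by Step 1. ∎

**Proof of Theorem 2.** Take $r=d$ and restrict to partitions of $n$. There are $O(n^{d-1})$ of them, and $\dim V_\lambda=O(n^{d(d-1)/2})$ by Weyl's formula. For $d=2$, the second term in Eq. (1) contributes only $O(n^{2.6})$ to the sum below. So in all cases

$$\sum_\lambda T_\lambda\dim V_\lambda=O(n^{d^2-1}).\tag{9}$$

*An exact neighborhood.* Let $(b_j)$ be an orthonormal basis of $V_\lambda$. The stars at the $b_j$ give all off-diagonal elements of $\mathfrak{su}(V_\lambda)$. The star at $(b_j+b_{j+1})/\sqrt2$ contains $i(|b_j\rangle\langle b_j|-|b_{j+1}\rangle\langle b_{j+1}|)$. By Lemma 8 and Eq. (9), $\mathfrak{su}^{S_n}_{\rm cless}$ has tangent cost $O(n^{d^2-1})$.

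By the last assertion of Lemma 8, the circuits $\Gamma(X)$ act on $\mathcal H$ as elements of $\mathbb G_0$. For the same reason, all global phases cancel when they are rewritten with gates from $\mathcal G_2$.

Take $\rho=n^{-C_1}$ with $C_1$ sufficiently large in terms of $C_0$ and $d$, and then take $C>C_1+1$. For $\|X\|\le\rho$ we have

$$\|\log\Gamma(X)-X\|\le\rho/2 .$$

Each block of $\log\Gamma(X)$ has trace in $2\pi i\mathbb Z$ and of modulus less than one, so $\log\Gamma(X)\in\mathfrak{su}^{S_n}_{\rm cless}$. For $Y\in\mathfrak{su}^{S_n}_{\rm cless}$ with $\|Y\|\le\rho/2$, the continuous map

$$X\mapsto X+Y-\log\Gamma(X)$$

sends the ball of radius $\rho$ into itself. By Brouwer's theorem it has a fixed point, at which $\Gamma(X)=e^Y$ exactly.

*All of $\mathbb G_0$.* Every element of a compact connected semisimple Lie group is a commutator [21]. So write $U\in\mathbb G_0$ as $U_1U_2U_1^{-1}U_2^{-1}$. Fixing one column at a time expresses an element of $SU(m)$ as a product of $m-1$ plane gates. By Proposition 2 and Eq. (9), $U_1$ and $U_2$ have cost $O(n^{d^2-1})$.

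The commutator $V$ of their circuits lies in $\mathbb G_0$ and is unaffected by global phases. We can make it close enough to $U$ that $V^{-1}U=e^Y$ with $Y$ as above. Then $U=V\Gamma(X)$ exactly. This covers all large $n$. Theorem 1 and the Fact cover the finitely many remaining values.

*All of $\mathbb G$.* Choose at most $p_d(n)$ generators whose central projections span those of $\mathcal G$. By Theorem 1, every element of $\mathbb G$ is an element of $\mathbb G_0$ times one gate for each of them.

*Lower bound.* The products of at most $M$ gates form the union of the images of finitely many smooth maps $\mathbb R^M\to\mathbb G$. This union has measure zero if $M<\dim\mathfrak g$. Finally, $\dim\mathfrak g\ge\binom{n+d^2-1}{d^2-1}-p_d(n)=\Theta(n^{d^2-1})$. ∎

**Proof of Corollary 2.** For $d=2$ the symmetric subspace is $V_{(n)}$, and $T_{(n)}=O(n)$. Given a target $\psi$, Proposition 2 prepares a state $\psi'$ with $\|\psi'-\psi\|\le n^{-C}$ using $O(n)$ gates.

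Let $\Gamma$ be the circuits of Lemma 8 for the star at $\psi$, and put $\chi(\varphi)=\varphi/\langle\psi|\varphi\rangle-\psi$. With $\rho$ and $C$ chosen as before, the map

$$x\mapsto\chi\big(\Gamma(|x\rangle\langle\psi|-|\psi\rangle\langle x|)\,\psi\big)$$

is within $\rho/2$ of the identity on the ball of radius $\rho$ in $\psi^\perp$. By Brouwer's theorem it takes the value $\chi(\psi')$. The inverse of the corresponding circuit maps $\psi'$ to a multiple of $\psi$.

The lower bound holds because symmetric states modulo phase form a manifold of real dimension $2n$. ∎
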